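# Dynamical distribution networks with flow constraints and random in/outflows: noise thresholds and power-law tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a distribution network with the standard quadratic Hamiltonian, whose flows are generated by identically tuned proportional-integral controllers and saturate on arbitrary intervals. Independent white noise of equal intensity is added to the in/outflow of every vertex. Under the known condition for load balancing without noise, the imbalance has a stationary distribution for small noise and none for large noise. Whenever this distribution exists, its high moments are infinite. If the network has a bottleneck cut, which is automatic for centered constraints, and the noise is below an explicit bound, then this cut determines the exact exponent of the power-law tail. For complete graphs with nearly centered intervals of equal length, we find the exact noise levels at which stationarity and recurrence are lost.

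## I. INTRODUCTION

This paper concerns the distribution network of Wei and van der Schaft [1]. Each vertex of a directed graph stores a commodity. Each edge carries a flow, computed by a proportional-integral (PI) controller and then clipped to a given interval. For constant in/outflows, the sufficient condition for load balancing in [1] was replaced in [3] by a necessary and sufficient *interior point condition*; see also [2], [4]. We ask how much *noise* on the in/outflows such a network can absorb, and which features of the graph decide this. Throughout, the Hamiltonian is $\frac12|x|^2$, all edges use the same gains $k_P,k_I$, and every vertex receives independent white noise of intensity $\sigma^2$. We write $\tau=k_P/k_I$ and assume the interior point condition.

Without the constraints, or without the integral action, any noise level can be absorbed and the storage has light tails. We show that their combination changes both facts.

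- Every network is stable, in the sense of having a stationary distribution, for small $\sigma$, and fails to be so for large $\sigma$. For no $\sigma>0$ does it have a stationary imbalance with all moments finite (Theorem 6).
- Let $S$ be a bottleneck cut of a network with $n$ vertices, with spare capacities $\Gamma(S)$ and $\Gamma(S^c)$ in its two directions. Put
$$\kappa(S)=\frac{6\tau}{\sigma^2}\,\frac{n\,\Gamma(S)\Gamma(S^c)}{|S|\,|S^c|}-3 .$$
For $\sigma$ below an explicit bound, the network is stable with tail $r^{-\kappa(S)+o(1)}$ if $\kappa(S)>0$, and is not stable if $\kappa(S)<0$ (Theorem 8).
- The complete graph with intervals $[-\lambda,\lambda]$ and zero mean in/outflows is stable if and only if $\sigma^2<\frac23\tau\lambda^2n(n+1)$. Theorem 10 also covers off-center intervals within an explicit range.

The paper is organized as follows. Section II fixes notation, and Section III writes the closed loop as a saturated double integrator in $n-1$ dimensions. The response of the scalar saturated double integrator to deterministic disturbances is studied in [5]. In [6], [7], [8], bounded feedbacks are designed to keep the variance finite under noise. Here the controller is given, and the aim is to find its limits. The heavy tails of flow networks in [9] are inherited from heavy-tailed inputs, whereas our inputs are Gaussian.

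Section IV studies the dynamics at high energy. The closest earlier result is that of Hairer [10], who found a critical temperature and an explicit power-law tail for a pair of coupled oscillators. The mechanism in our two-vertex case is the same, and we borrow his method of correcting powers of the energy. The new difficulty in a network is that groups of vertices lock together, so that both the dissipation and the number of noisy directions depend on the grouping. To handle this we adapt the induced chains of Malyshev and Menshikov [11], and the averaging over invariant measures on a boundary used in [12]. Our criterion for infinite moments is in the spirit of Wonham [13]. Section V proves the main results, and Section VI lists what remains open.

## II. PRELIMINARIES AND NOTATIONS

Let $\mathcal G$ be a weakly connected directed graph with $n\ge2$ vertices, $m$ edges and no self-loops. The column $b_e$ of its incidence matrix $B$ has $+1$ at the head and $-1$ at the tail of the edge $e$. These columns span $\mathcal X=\{x\in\mathbb R^n\mid \mathbf 1\cdot x=0\}$.

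A *cut* is a nonempty proper set $S$ of vertices. The projection of $\mathbf 1_S$ on $\mathcal X$ has squared length $|S||S^c|/n$, and $\nu_S$ denotes the unit vector in its direction. The function $\operatorname{sat}(\cdot\,;u^-,u^+)$ clips each component to $[u_e^-,u_e^+]$, where $u_e^-<u_e^+$.

A Markov process is called *transient* if its expected time in every compact set is finite, and *recurrent* otherwise. We use the following standard criteria.

**Lemma 1** ([14], Chapters 8, 10 and 14). *Let $P$ be a Feller kernel on a Euclidean space, with every $P(\xi,\cdot)$ equivalent to Lebesgue measure. Then $P$ has at most one invariant probability measure. Let $G>0$ be continuous, with $PG$ locally bounded.*

*(a) If $PG-G\le-cf$ outside a compact set, with $c>0$ and $f\ge1$ continuous, then there is an invariant probability measure $\pi$. It satisfies $\pi(f)<\infty$, and $P^k(\xi,\cdot)\to\pi$ in total variation for every $\xi$.*

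*(b) If $G\to\infty$ at infinity and $PG\le G$ outside a compact set, the chain is recurrent.*

*(c) If $G\to0$ at infinity and $PG<G$ outside a compact set, the chain is transient.*

**Notation.** The positive constants $c,C$ may change from line to line and never depend on the state. We write $f\asymp g$ for $cg\le f\le Cg$. Given a time step $h$, a process $\xi_t$ and its driving Brownian motion $W$, we put $\delta G=G(\xi_h)-G(\xi_0)$. The symbol $\Xi$ stands for a random variable of the form $C(1+\sup_{t\le h}|W_t|)^C$, which has all moments. Expectations are taken from a given initial state, and quantities without a time index refer to that state.

## III. A NETWORK MODEL WITH PI CONTROLLER AND RANDOM IN/OUTFLOWS

Let $E\bar d$ be the vector of mean in/outflows, with $\mathbf 1\cdot E\bar d=0$, and let $k_P,k_I,\sigma>0$. The closed loop is
$$
\begin{aligned}
d\hat x&=(Bu+E\bar d)\,dt+\sigma\,d\hat W,\qquad \dot x_c=B^T\hat x,\\
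u&=\operatorname{sat}(-k_PB^T\hat x-k_Ix_c\,;u^-,u^+),
\end{aligned}\tag{1}
$$
where $\hat W$ is a standard Brownian motion in $\mathbb R^n$. The gains used in [1] are $k_P=k_I=1$.

No edge flow can affect the total storage. We therefore study the *imbalance* $x$, which is the projection of $\hat x$ on $\mathcal X$. Write $x_c=B^Tp+x_c^0$ with $p\in\mathcal X$ and $x_c^0\in\ker B$. Then $\dot p=x$, and $x_c^0$ is a constant, which we regard as a parameter.

Put $z=p+\tau x$ and choose $\bar u$ with $B\bar u+E\bar d=0$. The state $\xi=(x,z)\in\mathcal X^2$ satisfies
$$
dx=-g(z)\,dt+\sigma\,dW,\qquad dz=x\,dt+\tau\,dx,\tag{2}
$$
where $W$ is a standard Brownian motion in $\mathcal X$ and
$$
g=\nabla F,\qquad F(z)=\sum_e\phi_e(b_e\cdot z),\qquad \phi_e'(s)=\bar u_e-\operatorname{sat}\big(-k_I(s+x^0_{c,e});u_e^-,u_e^+\big).
$$

More generally, we call (2) a *saturated system* whenever the $b_e$ are nonzero vectors spanning a Euclidean space $\mathcal X$, and each $\phi_e'$ is an increasing affine function clipped to an interval $[\lambda_e^-,\lambda_e^+]$ with $\lambda_e^-<\lambda_e^+$. Then $g$ takes values in the zonotope
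$$Z=\sum_e[\lambda_e^-,\lambda_e^+]\,b_e .$$

For the network, $Z=\{-Bu-E\bar d\mid u^-\le u\le u^+\}$ is the set of achievable net outflows. Define the *spare capacity* of a cut, and its normalized version, by
$$
\Gamma(S)=\sum_{e\text{ leaves }S}u_e^+-\sum_{e\text{ enters }S}u_e^--\mathbf 1_S\cdot E\bar d,\qquad \rho(S)=\Gamma(S)\sqrt{\frac{n}{|S||S^c|}} .
$$
Thus $\rho(S)=\max_{g\in Z}\nu_S\cdot g$. The edges parallel to a facet of $Z$ form a graph with two components, so every facet normal is some $\nu_S$. Hence
$$Z=\{g\in\mathcal X\mid \nu_S\cdot g\le\rho(S)\text{ for all cuts }S\}.\tag{3}$$

The interior point condition of [3] asks for an admissible flow that balances $E\bar d$ and is strictly inside its intervals on a spanning tree. Since $\operatorname{int}Z$ is the image of the open box of flows, this condition is equivalent to $0\in\operatorname{int}Z$. By (3), it says that $\Gamma(S)>0$ for all cuts.

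**Example III.1.** Without constraints, (2) is an asymptotically stable linear system driven by noise, so it has a Gaussian stationary distribution for every $\sigma$. With constraints but $k_I=0$, the imbalance obeys $dx=-\nabla F(x)\,dt+\sigma\,dW$ for a function $F$ of the above form, with the same $Z$. If $0\in\operatorname{int}Z$, it has a stationary density proportional to $e^{-2F/\sigma^2}$, with exponential tails, again for every $\sigma$.

The semigroup $P_t$ of a saturated system is Feller. By Girsanov's theorem, $P_t(\xi,\cdot)$ is equivalent to a nondegenerate Gaussian law, so Lemma 1 applies to each $P_h$. We call the system *stable* if it has an invariant probability measure $\pi$. We say that it has *tail exponent* $\kappa$ if
$$\pi(|x|>r)=r^{-\kappa+o(1)}\qquad(r\to\infty).$$

Write Itô's formula as $dk=Lk\,dt+\sigma\,\partial k\cdot dW$. It applies to $F$, because each $\phi_e'$ is Lipschitz. The *energy* $V=\frac12|x|^2+F(z)$ is the Lyapunov function of [1], up to normalization. It satisfies
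$$
\partial V=x+\tau g,\qquad LV=\ell:=\frac{\sigma^2}{2}\Big(\dim\mathcal X+\tau^2\sum_e|b_e|^2\phi_e''\Big)-\tau|g|^2 .\tag{4}
$$
In particular, the dissipation rate $\tau|g|^2$ stays bounded however large the energy is.

Both $F(z)$ and $z\cdot g(z)$ differ from $\max_{w\in Z}w\cdot z$ by bounded amounts. If $0\in\operatorname{int}Z$, we add a constant to $F$ so that $F\ge1$, and then
$$
V\asymp1+|x|^2+|z|,\qquad |p|\le CV,\qquad p\cdot g=F+O(V^{1/2}).\tag{5}
$$

Put $D_t=x_t-x_0$ and $I_t=\tau D_t+\int_0^tD_s\,ds$. Since $g$ is bounded,
$$z_t=z_0+tx_0+I_t,\qquad |D_t|+|I_t|\le\Xi\qquad(t\le h).\tag{6}$$
If $0\in\operatorname{int}Z$, this gives $|V_t-V_0|\le\Xi\min(V_0,V_t)^{1/2}$. Consequently, for each fixed real $q$,
$$
\Xi^{-1}\le V_t/V_0\le\Xi,\qquad |V_t^q-V_0^q|\le\Xi V_0^{q-1/2}\qquad(t\le h).\tag{7}
$$
By (7), the process is recurrent if and only if the chain $P_h$ is.

**Lemma 2.** *If a saturated system has an invariant probability measure $\pi$, then $0\in\operatorname{int}Z$, $\pi(g)=0$ and $\pi(\ell)=0$.*

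*Proof.* For the stationary process, the bounded variable $t^{-1}\int_0^tg\,ds=t^{-1}(x_0-x_t+\sigma W_t)$ tends to zero in probability. Hence $\pi(g)=0$. Since $\pi$ is equivalent to Lebesgue measure, each $\pi(\phi_e')$ lies in $(\lambda_e^-,\lambda_e^+)$, so $0\in\operatorname{int}Z$.

We have $\pi(Lk)=0$ whenever $k$ and $Lk$ are bounded. Take $k=MV/(M+V)$. By (4) and (5), $Lk$ is bounded uniformly in $M$ and tends to $\ell$ as $M\to\infty$. ∎

So the interior point condition is necessary for stability at any noise level. From now on it is a standing assumption.

## IV. BASIC SETTING AT HIGH ENERGY

At high energy some edges are saturated for long periods, while the others hold groups of vertices together. These patterns correspond to the faces of $Z$.

Let $\Phi$ be the face on which a vector $\nu\ne0$ is maximized. Call $e$ *free* if $b_e\cdot\nu=0$, and let $N$ be the span of the free $b_e$. Put
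$$\bar g=\sum_{e\text{ not free}}\lambda_e^{\operatorname{sgn}(b_e\cdot\nu)}b_e,$$
and let $w_\Phi$ be the projection of $\bar g$ on $N^\perp$. This is the point nearest to the origin in the affine hull of $\Phi$.

The *induced system* of $\Phi$ is the saturated system on $N$ with
$$g_\Phi(z)=\bar g-w_\Phi+\sum_{e\text{ free}}\phi_e'(b_e\cdot z)\,b_e .$$
Here the constant $\bar g-w_\Phi\in N$ is absorbed into the free $\phi_e'$. The zonotope of the induced system is $\Phi-w_\Phi$. We call the proper face $\Phi$ *active* if $w_\Phi$ lies in its relative interior. All vertices of $Z$ are active.

For $\theta\in\mathcal X$ define
$$\kappa_\theta(\Phi)=\frac{6\tau}{\sigma^2}\big(|w_\Phi-\theta|^2-|\theta|^2\big)-3\operatorname{codim}\Phi ,\tag{8}$$
and set
$$
\kappa_-=\max_\theta\ \min_{\Phi\text{ active}}\kappa_\theta(\Phi),\qquad
\kappa_+=\min_\theta\ \max_{\Phi\text{ vertex}}\kappa_\theta(\Phi).
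$$
Both are values of linear programs, and they are attained because $0\in\operatorname{int}Z$.

Let $f_\theta=\ell+2\tau\theta\cdot g$, which equals $L(V-2\tau\theta\cdot x)$. By (4) and the convexity of $|g-\theta|^2$,
$$f_\theta\ge-\frac{\sigma^2}6\max_{\Phi\text{ vertex}}\kappa_\theta(\Phi).\tag{9}$$
A bound in the other direction holds after averaging in time. Put $A_h(\xi)=h^{-1}\,\mathbb E\int_0^hf_\theta(\xi_t)\,dt$.

**Lemma 3.** *For every $\theta$,*
$$\limsup_{h\to\infty}\ \limsup_{|\xi|\to\infty}A_h(\xi)\le-\frac{\sigma^2}6\min_{\Phi\text{ active}}\kappa_\theta(\Phi).$$

*Proof.* *Step 1: extension to infinity.* Let $\mathbb D$ be the compact disc obtained by adding to $\mathbb R^2$ one point for every ray from the origin. Embed $\mathcal X^2$ in $\mathbb D^m$ by $\eta_e=(y_e,\zeta_e)=(b_e\cdot x,b_e\cdot z)$. Let $K$ be the closure of the image. Then $K_\infty=K\setminus\mathcal X^2$ is compact, and consists of the points of $K$ with at least one coordinate at infinity.

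By (6), the dynamics can be written as
$$
D_t=\sigma W_t-\sum_eb_e\int_0^t\phi_e'(\zeta_e(s))\,ds,\qquad \zeta_e(s)=\zeta_e+sy_e+b_e\cdot I_s .\tag{10}
$$
If $\eta_e$ is the ray through $(y_e,\zeta_e)$, we set $\zeta_e(s)=\operatorname{sgn}(\zeta_e+sy_e)\cdot\infty$. This is undefined for at most one $s$. Thus for every $\eta\in K$ and every continuous path $W$, (10) is a Lipschitz integral equation with a unique solution. By dominated convergence and Gronwall's inequality, the solution depends continuously on $\eta$.

Let finite coordinates evolve as $(y_e+b_e\cdot D_t,\zeta_e(t))$, and let rays evolve by the shear $(y,\zeta)\mapsto(y,\zeta+ty)$. This extends $P_t$ continuously to a Feller semigroup on $K$, which preserves $K_\infty$.

The bounded function $f_\theta$ depends only on the $\zeta_e\in[-\infty,\infty]$, and is continuous in them except at the corners of the $\phi_e'$. A finite $\zeta_e(t)$ has quadratic variation $\tau^2\sigma^2|b_e|^2t$, so it spends zero time at these corners. Hence $A_h$ extends continuously to $K$, and $\limsup_{|\xi|\to\infty}A_h\le\max_{K_\infty}A_h$.

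Choose $h_j\to\infty$ and $\eta^j\in K_\infty$ such that $A_{h_j}(\eta^j)$ tends to $\limsup_h\max_{K_\infty}A_h$. Along a subsequence, the measures $\mu_j=h_j^{-1}\int_0^{h_j}P_t(\eta^j,\cdot)\,dt$ converge to an invariant probability measure $\mu$ on $K_\infty$. Moreover,
$$A_{h_j}(\eta^j)=\mu_j(A_1)+O(1/h_j)\to\mu(A_1)=\mu(f_\theta).$$
It remains to bound $\mu(f_\theta)$.

*Step 2: invariant measures at infinity.* Under the shear, every ray converges to one of the two fixed rays $(0,\pm1)$. So, $\mu$-almost surely, each coordinate is either finite or one of these two rays. The resulting pattern in $\{0,+,-\}^m$ is preserved by the dynamics. By conditioning, we may assume that $\mu$ is carried by one pattern.

Let $N$ be the span of the $b_e$ with finite coordinates, and take states $(x^j,z^j)$ converging to a point with this pattern. The $N$-component of $z^j$ is bounded. Hence, for large $j$, the $N^\perp$-component $\nu$ of $z^j$ is nonzero and $\operatorname{sgn}(b_e\cdot\nu)$ is exactly the pattern. Let $\Phi$ be the face on which $\nu$ is maximized.

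The finite coordinates determine a point of $N^2$. By (10), this point moves according to the induced system of $\Phi$. Moreover $g=w_\Phi+g_\Phi$ is an orthogonal sum, so
$$f_\theta=\ell_\Phi+2\tau\theta\cdot g_\Phi-\frac{\sigma^2}{6}\kappa_\theta(\Phi),$$
where $\ell_\Phi$ is the function (4) of the induced system. The image of $\mu$ on $N^2$ is invariant for that system. Lemma 2 shows that $\Phi$ is active and that the first two terms have mean zero. If $N=\{0\}$, both statements are trivial. ∎

Next we remove the fast oscillation from powers of the energy. For $a\ne-1$ let
$$G=\frac{V^{a+1}}{a+1}-2\tau V^a\,\theta\cdot x-\frac{a\sigma^2}{3}V^{a-1}\,x\cdot p .\tag{11}$$
The last two terms are $O(V^{a+1/2})$. After adding a large constant to $F$, we therefore have $(a+1)G\asymp V^{a+1}$, and $G\ge1$ if $a>-1$. We also have $|\partial G|\le CV^{a+1/2}$ and, by (7), $|\delta G|\le\Xi V^{a+1/2}$.

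**Lemma 4.** *(a) If $2a<\kappa_-$, then for a suitable $\theta$ and every large $h$, we have $P_hG-G\le-cV^a$ outside a compact set.*

*(b) If $2a>\kappa_+$, then for a suitable $\theta$ we have $LG\ge cV^a-CV^{a-1/2}$ everywhere. For every $h$, we have $P_hG-G\ge cV^a$ outside a compact set.*

*Proof.* Let $k>0$ be a weight with $y|k'(y)|+y^2|k''(y)|\le Ck(y)$. By (4), $|Lk(V)|\le Ck(V)/V$ and $|\partial k(V)|\le Ck(V)V^{-1/2}$. By (5),
$$L(x\cdot p)=|x|^2-p\cdot g=\tfrac32|x|^2-V+O(V^{1/2}),\qquad \partial(x\cdot p)=p.$$
The product rule then gives
$$
L\Big(k(V)\frac{x\cdot p}{V}\Big)=k(V)\Big(\frac{3|x|^2}{2V}-1+O(V^{-1/2})\Big).\tag{12}
$$
In the same way,
$$
L(V^a\theta\cdot x)=V^a\big(-\theta\cdot g+O(V^{-1/2})\big),\qquad
L\frac{V^{a+1}}{a+1}=V^a\Big(\ell+\frac{a\sigma^2|x|^2}{2V}+O(V^{-1/2})\Big).
$$
In $LG$ the terms with $|x|^2/V$ cancel, leaving
$$LG=V^a\Big(f_\theta+\frac{a\sigma^2}3+O(V^{-1/2})\Big).$$
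By Dynkin's formula and (7),
$$P_hG-G=hV^a\Big(A_h+\frac{a\sigma^2}3+O(V^{-1/2})\Big).$$
Now (a) follows from Lemma 3, and (b) follows from (9). ∎

For lower bounds on the tails, we need a criterion in which growth is required only inside a region $\{J<1\}$. For $a\ge0$ and $r\ge1$ let
$$k_r(y)=y^a\frac{(y/r)^{a+1}}{(1+(y/r)^{a+1})^2}\le y^a\min(y/r,\,r/y).$$
We say that $\pi$ has *property $T(a)$* if $\liminf_{r\to\infty}\pi(k_r(|x|^2))>0$.

**Lemma 5.** *(a) Let $a\ge0$ and $h>0$. Let $G\ge1$ and $J\ge0$ be any measurable functions of polynomial growth, and put*
$$\Upsilon=\Big(\mathbb E\big[(1+|\delta G|/G)\,J(\xi_h)\big]-J\Big)_+ .$$
*Assume that $\{J\le\frac12,\,G>R\}$ has positive Lebesgue measure for every $R$. Assume also that, for some $R$, on the set $\{J<1,\,G>R\}$,*
$$G\asymp V^{a+1},\qquad \mathbb E(\delta G)^2\le CGV^a,\qquad G\Upsilon\le\min(\mathbb E\,\delta G,\ CV^a).\tag{13}$$
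*Then any invariant probability measure has property $T(a)$.*

*(b) Property $T(a)$ implies $\pi(|x|^{2a})=\infty$. In particular, $T(0)$ is impossible.*

*(c) Let $\kappa>0$. If $\pi(|x|^q)<\infty$ for all $0\le q<\kappa$, and $T(a)$ holds for all $2a>\kappa$, then the tail exponent is $\kappa$.*

*Proof.* (a) Enlarge $R$ so that $\pi(G\le R)>0$. For $M>0$ put
$$\psi(y)=\frac{My}{M+y},\qquad \Theta=\psi(G)(1-J),\qquad \Psi=(\Theta-R)_+ .$$
Since $\Psi$ is bounded, $\pi(P_h\Psi-\Psi)=0$. Direct computation gives
$$
\psi(G)+\psi'(G)\,\delta G-\frac{M(\delta G)^2}{(M+G)^2}\ \le\ \psi(G+\delta G)\ \le\ \psi(G)\Big(1+\frac{|\delta G|}{G}\Big),
$$
and $G\psi'(G)-\psi(G)=-MG^2/(M+G)^2$.

On $\{\Theta>R\}$ the bounds (13) apply. Hence, on this set,
$$
\begin{aligned}
P_h\Psi-\Psi\ \ge\ P_h\Theta-\Theta
&\ge\psi'(G)\,\mathbb E\,\delta G-\frac{M\,\mathbb E(\delta G)^2}{(M+G)^2}-\psi(G)\Upsilon\\
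&\ge-C\frac{MG}{(M+G)^2}V^a\ \ge\ -Ck_r(V),
\end{aligned}
$$
where $r^{a+1}=M$ and $C$ does not depend on $M$.

Elsewhere $P_h\Psi-\Psi=P_h\Psi\ge0$. For $M\ge4(R+1)$ we have $\Psi\ge1$ on the set $O=\{J\le\frac12,\,G>4(R+1)\}$. Since $\Psi=0$ on $\{G\le R\}$, we obtain
$$C\pi(k_r(V))\ge\int_{\{G\le R\}}P_h(\xi,O)\,\pi(d\xi)>0,$$
and the integral does not depend on $r$.

To pass from $V$ to $|x|^2$, use (12) with $k=k_r$. Its constants are uniform in $r$. Both $k_r(V)\,x\cdot p/V$ and its image under $L$ are bounded, so the right side of (12) has mean zero. The bracket in (12) is bounded, and it is at most $-\frac14$ where $|x|^2\le V/3$ and $V\ge R'$, for a fixed large $R'$. Therefore
$$\pi(k_r(V))\le C\pi\big(k_r(V);\,|x|^2>V/3\big)+C\pi\big(k_r(V);\,V<R'\big).$$
The last term tends to zero as $r\to\infty$. On $\{V/3<|x|^2\le2V\}$ we have $k_r(V)\le Ck_r(|x|^2)$. This proves $T(a)$.

(b) We have $k_r(y)\le y^a$ and $k_r(y)\to0$ as $r\to\infty$. If $\pi(|x|^{2a})$ were finite, dominated convergence would contradict $T(a)$.

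(c) The upper bound is Markov's inequality. For the lower bound, fix $\eta\in(0,1)$ and $0<\epsilon<\min(\eta/4,\kappa/2)$, and put $a=\kappa/2+\epsilon$. For $y\notin[r^{1-\eta},r^{1+\eta}]$ we have $k_r(y)\le y^{a-2\epsilon}r^{4\epsilon-\eta}$. Such values therefore contribute $o(1)$ to $\pi(k_r(|x|^2))$. By $T(a)$,
$$r^{a(1+\eta)}\,\pi(|x|^2\ge r^{1-\eta})\ge c$$
for large $r$. Now let $\eta\to0$. ∎

## V. STABILITY CONDITIONS AND TAIL EXPONENTS

We begin with bounds that hold on every graph.

**Theorem 6.** *Consider the network (1) under the interior point condition.*

1. *If $\kappa_->0$, the network is stable. The law of $\xi_t$ converges to $\pi$ in total variation from every initial state, and $\pi(|x|^q)<\infty$ for $0\le q<\kappa_-$.*
2. *If $\kappa_+\le0$, the network is not stable. Whenever it is stable, $\pi(|x|^q)=\infty$ for all $q>\kappa_+$.*
3. *The network is recurrent if $\kappa_->-2$, and transient if $\kappa_+<-2$.*
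4. *If $\kappa_-=\kappa_+>0$, this number is the tail exponent.*

*Moreover, with $\rho_{\min}=\min_S\rho(S)>0$ and $\rho_{\max}=\max_{g\in Z}|g|$,*
$$\kappa_-\ge\frac{6\tau\rho_{\min}^2}{\sigma^2}-3(n-1),\qquad \kappa_+\le\frac{6\tau\rho_{\max}^2}{\sigma^2}-3(n-1).\tag{14}$$

*Proof.* For 1, combine Lemma 4(a), for $0\le2a<\kappa_-$, with Lemma 1(a). By uniqueness, the invariant measure of $P_h$ is invariant for every $P_t$.

For 2, apply Lemma 5(a) with $J=0$ and the function (11). If $\kappa_+\le0$, take $a=0$. Then $LG=f_\theta\ge0$ by (9), so an invariant probability measure would have the impossible property $T(0)$. If $2a>\kappa_+>0$, Lemma 4(b) gives (13). Hence $T(a)$ holds, and Lemma 5(b) applies. Together with 1 and Lemma 5(c), this also proves 4.

For 3, apply Lemma 1(b) to $G$ with $-2<2a<\kappa_-$, and Lemma 1(c) to $-G$ with $\kappa_+<2a<-2$. Finally, (14) follows from (3) on taking $\theta=0$. ∎

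**Example V.1.** Take a single edge, and let $\bar u\in(u^-,u^+)$ be the flow that balances the mean in/outflows. Choosing $\theta$ as the midpoint of the segment $Z$ is optimal in both linear programs, and gives
$$\kappa_-=\kappa_+=\frac{12\tau(u^+-\bar u)(\bar u-u^-)}{\sigma^2}-3.$$
So the edge is stable if and only if $\sigma^2<4\tau(u^+-\bar u)(\bar u-u^-)$. Multiplying both gains by a large number does not move this threshold.

In a larger network, the two sides of a cut $S$ can oscillate against each other like two single vertices. This motion suggests the exponent
$$\kappa(S)=\frac{6\tau\rho(S)\rho(S^c)}{\sigma^2}-3 .$$
Each reversal of the flow across the cut disturbs both sides, so it is not obvious that they stay locked. The next lemma shows that they do so for long enough.

**Lemma 7.** *Let $n\ge3$ and let $S$ be a cut. Suppose that the faces $\Phi_\pm$ on which $\pm\nu_S$ is maximized are active facets, and that both of their induced systems have $\kappa_->2$. Then any invariant probability measure of the network has property $T(a)$ for all $a\ge0$ with $2a>\kappa(S)$.*

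*Proof.* We construct $G$ and $J$ for Lemma 5(a).

*Step 1: the two motions.* Write $\nu=\nu_S$, $x=v\nu+x'$ and $z=s\nu+z'$, with $\xi'=(x',z')$ orthogonal to $\nu$. Put $U=1+|x'|^2+|z'|$. By (6),
$$U_t\le\Xi U,\qquad |v_t-v|+|s_t-s-tv|\le\Xi\qquad(t\le h).$$
Let $F_0'(s)=\operatorname{sat}(s;-\rho(S^c),\rho(S))$. There is a constant $C_0$ such that all edges crossing the cut are saturated when $|s|\ge C_0U$, and
$$g=F_0'(s)\,\nu+g_{\Phi_{\operatorname{sgn}s}}(z')\qquad\text{if }|s|\ge C_0U.\tag{15}$$

Apply Lemma 4(a) to the two induced systems, whose semigroups we denote by $P^\pm_t$. It gives a number $\beta>2$, a step $h$, and functions $G_\pm(\xi')\asymp U^\beta$ with
$$P_h^\pm G_\pm\le G_\pm-cU^{\beta-1}+C.\tag{16}$$

The scalar saturated system with potential $F_0$ has $\kappa_+\le\kappa(S)$, as one sees by taking $\theta$ to be the midpoint of its zonotope. Let $Y=\frac12v^2+F_0(s)$ be its energy and $L_0$ its generator. Let $G_0(v,s)$ be its function from Lemma 4(b).

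Along the network dynamics, (7) holds for $Y$ and $|\delta G_0|\le\Xi Y^{a+1/2}$, because these bounds use only (6). Furthermore,
$$LG_0-L_0G_0=(F_0'(s)-\nu\cdot g)\,\partial G_0.$$
By (15), this vanishes when $|s|\ge C_0U$. Let $\mathcal T$ be the amount of time in $[0,h]$ during which $|s_t|<C_0U_t$. Then, for large $Y$,
$$\mathbb E\,\delta G_0\ge cY^a-Y^{a+1/2}\,\mathbb E[\Xi\,\mathcal T].\tag{17}$$

*Step 2: the test functions.* The bounded function
$$\omega=\frac v{\sqrt Y}\arctan\frac s{\sqrt Y}$$
detects reversals. Indeed, (6), (7) and the inequality $|\arctan y_1-\arctan y_2|\le|\log(y_1/y_2)|$, valid for $y_1y_2>0$, give
$$
\delta\omega=\omega_*+O(\Xi Y^{-1/2}),\qquad
\omega_*=\frac v{\sqrt Y}\Big(\arctan\frac{s+hv}{\sqrt Y}-\arctan\frac s{\sqrt Y}\Big)\ge0 .
$$

Since $\beta>2$, we can choose $\gamma>1$ and $\epsilon$ with $\gamma/\beta<\epsilon<\frac12$. With a constant $\alpha>0$ to be fixed below, and with $\operatorname{sgn}0=+$, put
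$$G=G_0+Y^{a+\epsilon}\omega,\qquad J=Y^{-\gamma}e^{-\alpha\omega}\,G_{\operatorname{sgn}s}(\xi').$$
If the additive constant in $F_0$ is large enough, then $G\ge1$ and $G\asymp Y^{a+1}$. Also $|\delta G|\le\Xi Y^{a+1/2}$.

States with $U$ bounded and $Y$ large show that every set $\{J\le\frac12,\,G>R\}$ has positive measure. On $\{J<1\}$ we have $U\le C_\alpha Y^{\gamma/\beta}=o(Y^\epsilon)$, and hence $V\asymp Y$. So only the last condition in (13) remains to be checked, for $J<1$ and $Y$ large.

From the expansion of $\delta\omega$ and (7),
$$\mathbb E\,\delta G=\mathbb E\,\delta G_0+Y^{a+\epsilon}\omega_*+o(Y^a).\tag{18}$$
In the same way,
$$\Big(1+\frac{|\delta G|}{G}\Big)\Big(\frac{Y}{Y_h}\Big)^{\gamma}e^{-\alpha\,\delta\omega}\le e^{-\alpha\omega_*}\big(1+C_\alpha\Xi Y^{-1/2}\big),$$
and therefore
$$
\mathbb E\Big[\Big(1+\frac{|\delta G|}G\Big)J(\xi_h)\Big]\le Y^{-\gamma}e^{-\alpha(\omega+\omega_*)}\Big(\mathbb E\,G_{\operatorname{sgn}s_h}(\xi_h')+C_\alpha U^\beta Y^{-1/2}\Big).\tag{19}
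$$

*Step 3: near a reversal.* Suppose that $|s|\le(2h+2)\sqrt Y$. For large $Y$ we then have $Y\le v^2\le2Y$. So $\omega_*\ge c_1$, where $c_1>0$ depends only on $h$.

The times counted by $\mathcal T$ satisfy $|s+tv|\le\Xi U$, so $\mathcal T\le\Xi U/\sqrt Y$. By (17) and (18),
$$\mathbb E\,\delta G\ge c_1Y^{a+\epsilon}-CY^aU-o(Y^a)>0.$$

Moreover, $\mathbb E\,G_{\operatorname{sgn}s_h}(\xi_h')\le C_1G_{\operatorname{sgn}s}(\xi')$ with $C_1$ independent of $\alpha$. Fix $\alpha$ so that $C_1e^{-\alpha c_1}\le\frac12$. Then (19) gives $\Upsilon=0$ for large $Y$.

*Step 4: away from a reversal.* Suppose that $|s|>(2h+2)\sqrt Y$. Since $|v|\le\sqrt{2Y}$, we have $|s+tv|\ge2\sqrt Y$ on $[0,h]$.

For a suitable $\Xi$, on the event $\Omega=\{\Xi U\le\sqrt Y\}$ we therefore have $|s_t|\ge\sqrt Y\ge C_0U_t$ throughout $[0,h]$, and $s_t$ keeps its sign. Since $U=o(Y^\epsilon)$, the probability of $\Omega^c$ decays faster than any power of $Y$.

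On $\Omega$ we have $\mathcal T=0$. So (17) and (18) give $\mathbb E\,\delta G\ge cY^a$.

By (15), on $\Omega$ the process $\xi_t'$ coincides with the solution of the induced system of $\Phi_{\operatorname{sgn}s}$ driven by the same noise. Hence (16) gives
$$\mathbb E\,G_{\operatorname{sgn}s_h}(\xi_h')\le G_{\operatorname{sgn}s}(\xi')-cU^{\beta-1}+C.$$
Since $U=o(\sqrt Y)$, the term $-cU^{\beta-1}$ absorbs the last term in (19). Thus $\Upsilon\le CY^{-\gamma}$, and $G\Upsilon\le CY^{a+1-\gamma}=o(Y^a)$. This proves (13). ∎

We now identify when one cut dominates all other motions. Call $S$ a *bottleneck* if $Z$ contains the closed ball whose diameter is the segment from $-\rho(S^c)\nu_S$ to $\rho(S)\nu_S$. This ball has center and radius
$$\theta_S=\tfrac12\big(\rho(S)-\rho(S^c)\big)\nu_S,\qquad r_S=\tfrac12\big(\rho(S)+\rho(S^c)\big).$$
By (3), $S$ is a bottleneck exactly when $\nu_{S'}\cdot\theta_S+r_S\le\rho(S')$ for all cuts $S'$.

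At a point where the ball touches the boundary of $Z$, the supporting hyperplane is unique. So the ball misses all faces of codimension at least two, and the *gap*
$$\Delta=\min\big\{|g-\theta_S|^2-r_S^2\ \big|\ g\text{ lies in a face of codimension}\ge2\big\}$$
is positive. For $n=2$ we put $\Delta=\infty$.

**Theorem 8.** *Consider the network (1) under the interior point condition. Let $S$ be a bottleneck with gap $\Delta$, and assume that $(3n-4)\sigma^2<6\tau\Delta$. Put*
$$\sigma_S^2=\frac{2\tau n\,\Gamma(S)\Gamma(S^c)}{|S||S^c|}.$$
*If $\sigma<\sigma_S$, the network is stable with tail exponent $\kappa(S)=3(\sigma_S^2/\sigma^2-1)$. If $\sigma>\sigma_S$, it is not stable.*

*Proof.* The case $n=2$ is Example V.1, so let $n\ge3$. Take $\theta=\theta_S$, and note that $r_S^2-|\theta_S|^2=\rho(S)\rho(S^c)$.

Every active facet has $|w_\Phi-\theta|\ge r_S$, so $\kappa_\theta(\Phi)\ge\kappa(S)$. An active face of codimension $k$, with $2\le k\le n-1$, has
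$$\kappa_\theta(\Phi)\ge\kappa(S)+\frac{6\tau\Delta}{\sigma^2}-3(k-1)\ge\kappa(S).$$
Hence $\kappa_-\ge\kappa(S)$.

The faces $\Phi_\pm$ contain the two endpoints of the diameter. These points lie in no face of codimension at least two. So $\Phi_\pm$ are active facets, and $w_{\Phi_\pm}$ are the endpoints.

For $g\in\Phi_\pm$ we have $|g-\theta|^2=r_S^2+|g-w_{\Phi_\pm}|^2$. Thus the relative boundary of $\Phi_\pm-w_{\Phi_\pm}$ is at squared distance at least $\Delta$ from the origin. Taking $\theta=0$ in (8) for the induced systems, we find that both have
$$\kappa_-\ge\frac{6\tau\Delta}{\sigma^2}-3(n-2)>2.$$
So Lemma 7 applies. If $\kappa(S)>0$, conclude by Theorem 6 and Lemma 5(c). If $\kappa(S)<0$, an invariant probability measure would have property $T(0)$, which is impossible. ∎

Call the constraints *centered* if the midpoint flow $\frac12(u^-+u^+)$ balances $E\bar d$.

**Corollary 9.** *(a) On any weakly connected graph with centered constraints, for all sufficiently small $\sigma$ the tail exponent is*
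$$\frac{6\tau}{\sigma^2}\min_S\frac{n\,\Gamma(S)^2}{|S||S^c|}-3 .$$

*(b) Take two networks with $n_1$ and $n_2$ vertices, each satisfying the interior point condition for its own balanced in/outflows. Join them by one edge with interval $[-\epsilon_1,\epsilon_2]$, where $\epsilon_1,\epsilon_2>0$. There is a $\bar\sigma>0$ such that, for all small $\epsilon_1,\epsilon_2$ and all $\sigma<\bar\sigma$, the conclusions of Theorem 8 hold with*
$$\sigma_S^2=\frac{2\tau(n_1+n_2)\,\epsilon_1\epsilon_2}{n_1n_2}.$$

*Proof.* (a) Here $\rho(S)=\rho(S^c)>0$ for every cut, so any minimizer of $\rho$ is a bottleneck.

(b) Let $S$ be the vertex set of the first network. As $\epsilon_1,\epsilon_2\to0$, the ball shrinks to the origin, while the spare capacities of all cuts other than $S$ and $S^c$ stay bounded below. So $S$ is a bottleneck. Every face of codimension at least two lies in a facet belonging to one of those other cuts. Hence $\Delta$ stays bounded below as well. ∎

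**Example V.2.** Consider a strongly connected cycle with $\bar d=0$ and identical intervals of length $2\lambda$. The constraints are centered, and a bisection is a bottleneck. For small $\sigma$ the tail exponent is
$$\frac{24\,\tau\lambda^2n}{\lfloor n^2/4\rfloor\,\sigma^2}-3.$$

**Example V.3.** The triangle $1\to2\to3\to1$ with intervals $[1,2.5]$, $[2,3]$, $[0,3]$ and $\tau=1$ is shown in [1] to reach consensus. Here $Z$ is given by
$$g_1\in[-2,2.5],\qquad g_2\in[-0.5,2],\qquad g_3\in[-3,1].$$
For $S=\{2\}$ we have $\theta_S=(-\frac38,\frac34,-\frac38)$. On the ball, each coordinate differs from that of $\theta_S$ by at most $\frac54$, so $S$ is a bottleneck. The vertex of $Z$ nearest to $\theta_S$ is $(-\frac12,-\frac12,1)$, which gives $\Delta=\frac98$. For $\sigma^2<\frac{27}{20}$ the tail exponent is therefore $9/\sigma^2-3$. With unit noise, the tail is $r^{-6+o(1)}$.

On the complete graph, stability is lost through a motion in which all vertices separate. The threshold can again be computed exactly.

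**Theorem 10.** *Let $\mathcal G$ have one edge between each pair of vertices, and let all intervals have length $2\lambda$. Let $\theta=-\frac12B(u^-+u^+)-E\bar d$, and assume that $|\theta|^2\le\frac23\lambda^2n(n-1)$. Put*
$$Q=\lambda^2n(n^2-1)-3|\theta|^2,\qquad \sigma_0^2=\tfrac23\tau\lambda^2n(n-1),\qquad \sigma_1^2=\frac{2\tau Q}{3n-3},\qquad \sigma_2^2=\frac{2\tau Q}{3n-5}.$$

1. *The network is stable if and only if $\sigma<\sigma_1$. It is recurrent for $\sigma<\sigma_2$ and transient for $\sigma>\sigma_2$.*
2. *For $\sigma_0\le\sigma<\sigma_1$, the tail exponent is $2\tau Q/\sigma^2-3(n-1)$.*
3. *If $\theta=0$, $n\ge3$ and $\sigma^2<\frac{3n-6}{3n-4}\sigma_0^2$, the tail exponent is $6\tau\lambda^2n(n-1)/\sigma^2-3$.*

*Proof.* The polytope $Z-\theta$ is the permutohedron whose vertices are the permutations of $\lambda(n-1,n-3,\dots,1-n)$. They all have squared norm $\lambda^2n(n^2-1)/3$.

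A face of codimension $k$ corresponds to an ordered partition of the vertices of $\mathcal G$ into blocks of sizes $n_0,\dots,n_k$. It is a product of the permutohedra of the blocks, translated by a vector that is constant on each block. By Pythagoras' theorem, the squared distance from $\theta$ to its affine hull is
$$\frac{\lambda^2}3\Big(n^3-\sum_in_i^3\Big)\ \ge\ \frac{\lambda^2}3\big(n^3-(n-k)^3-k\big).$$
For $k=1$ this lower bound is $\lambda^2n(n-1)>|\theta|^2$, so $0\in\operatorname{int}Z$. Furthermore, $\kappa_\theta(\Phi)\ge\chi(k)$, where
$$\chi(k)=\frac{2\tau}{\sigma^2}\Big(\lambda^2\big(n^3-(n-k)^3-k\big)-3|\theta|^2\Big)-3k .$$
Equality holds for the vertices of $Z$, where $k=n-1$. Since $\chi$ is concave,
$$\kappa_-\ge\min\big(\chi(1),\chi(n-1)\big),\qquad \kappa_+\le\chi(n-1)=\frac{2\tau Q}{\sigma^2}-3(n-1).\tag{20}$$
Direct computation gives
$$(n-1)\chi(1)-\chi(n-1)=\frac{6\tau(n-2)}{\sigma^2}\Big(\tfrac23\lambda^2n(n-1)-|\theta|^2\Big)\ge0,\tag{21}$$
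$$\chi(1)-\chi(n-1)=3(n-2)\big(1-\sigma_0^2/\sigma^2\big).\tag{22}$$

By (20) and (21), $\chi(n-1)>0$ implies $\kappa_->0$, and $\chi(n-1)>-2$ implies $\kappa_->-2$. So statement 1 follows from Theorem 6.

For $\sigma_0\le\sigma<\sigma_1$, (20) and (22) give $\kappa_-\ge\chi(n-1)\ge\kappa_+$ with $\chi(n-1)>0$. By parts 1 and 2 of Theorem 6, these three numbers are then equal, and part 4 gives statement 2.

In case 3, (20) and (22) give $\kappa_-\ge\chi(1)>0$, and $\chi(1)=\kappa(S)$ when $S$ is a single vertex. The corresponding faces $\Phi_\pm$ are active facets. Their induced zonotopes are centered permutohedra of order $n-1$. By (20) for this order, the induced systems have
$$\kappa_-\ge\min\Big(\frac{6\tau\lambda^2(n-1)(n-2)}{\sigma^2}-3,\ \ \frac{2\tau\lambda^2n(n-1)(n-2)}{\sigma^2}-3(n-2)\Big).$$
The assumption on $\sigma$ says precisely that the second number exceeds $2$. It also makes the first number exceed $6-12/n\ge2$. Lemma 7, Theorem 6 and Lemma 5(c) complete the proof. ∎

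## VI. CONCLUSIONS

For the quadratic Hamiltonian, common gains and white noise of equal intensity at all vertices, a saturated PI network tolerates only a finite amount of noise. Its stationary imbalance is heavy-tailed at every noise level for which it exists. The analysis rests on averaging over the faces of the zonotope of achievable net outflows. It gives the exact tail exponent for networks with a bottleneck, within an explicit range of noise levels. It also gives the exact stability threshold for a single edge, for two networks joined by a sufficiently weak edge (among noise levels below a fixed bound), and for complete graphs with nearly centered intervals of equal length. All these formulas involve the gains only through $k_P/k_I$.

For a general network we have only the bounds of Theorem 6, and we do not know whether the stable noise levels form an interval. We have not treated the boundary cases $\sigma=\sigma_S$ and $\sigma=\sigma_2$. For the centered complete graph, the exact exponent in the window $\frac{3n-6}{3n-4}\sigma_0^2\le\sigma^2<\sigma_0^2$ is also open. Further questions concern noise that enters at only some of the vertices, and the effect of anti-windup modifications of the controller.
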